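# Polynomial inference of context-free languages whose complements have small factor covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a context-free language can be learned in polynomial time from labelled strings and membership queries, under every distribution, whenever its complement has a small nondeterministic finite automaton. The automaton need only be correct up to the length of the examples, so the result applies to many nonregular languages. The grammar is unrestricted, and the learner sees no derivation trees. More generally, a small factor cover of the complement suffices, and the grammar may be multiple context-free. If the automaton is replaced by a linear grammar, learning becomes cryptographically hard.

## 1. Introduction

### Grammatical Inference

Björklund, Fernau and Kasprzik treat an observation table as a binary relation and build hypotheses from its *factors*, the maximal rectangles of ones. Their aim is a learner whose cost is governed by a succinct nondeterministic description of the target. In their Section 6.3 they ask for an extension to the tables of substrings and contexts that Clark (2010a) associates with context-free languages. This paper gives a learner for such targets. Its cost depends on the size of a grammar and on the number of rectangles needed to cover the *zeros* of the table.

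### Learning Models

We use probably approximately correct learning with membership queries. The learner receives labelled words drawn from an unknown distribution on $\Sigma^{\le m}$, and may ask whether any word of its choice lies in the target $L$. With probability at least $1-\delta$, it must return a hypothesis of error at most $\varepsilon$. The hypothesis may be any program that runs in polynomial time without queries. Upper bounds on the size parameters of the target are part of the input.

This model arises when the equivalence queries of Angluin (1987) are replaced by sampling. Below, *learnable* always refers to it.

### Learning Objects

Björklund et al. measure a language by its universal automaton. That automaton is never smaller than the minimal deterministic one, because each residual $Y=u^{-1}L$ is the second component of the factor $\langle\{x:xY\subseteq L\},Y\rangle$. In particular, the exponential saving asserted in their Theorem 1 does not occur.

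Nondeterministic finite automata (NFA) and context-free grammars (CFG) are succinct, but under standard cryptographic assumptions neither class is learnable in polynomial time (Angluin and Kharitonov, 1995). For Boolean formulas, Bshouty (1995) avoided the corresponding barrier by charging for disjunctive normal forms (DNF) of both the target and its negation. We charge for a grammar on one side and an automaton on the other.

### Motivation and Results

The last two rows of the following table are our results.

| Description of $L$ | Description of the complement | Learning |
|---|---|---|
| NFA or CFG | none | hard (Angluin and Kharitonov) |
| DNF | DNF | polynomial (Bshouty) |
| **CFG** | **NFA** | **polynomial (Corollary 14)** |
| **linear CFG** | **linear CFG** | **hard (Theorem 2)** |

The grammar in the third row may be ambiguous and need have no distributional property. The degree of the polynomial is an absolute constant. The main result, Theorem 13, replaces the NFA by a factor cover and allows multiple context-free grammars of fixed dimension and rank.

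One algorithm thus learns the Dyck languages, the palindromes and all substitutable context-free languages. It also learns everything obtained from them by unions, intersections with regular languages and inverse homomorphisms (Proposition 16).

The proof has two parts. Section 3 uses the Lovász theta function to recover the label of a word from the labels of its crossings with a few stored words. Section 4 evaluates those crossings without an oracle. Direct recursion would splice more and more stored words together and take quasi-polynomial time. We keep the number of splices bounded by applying the same recovery step to the splice points themselves.

## 2. Preliminaries

Write $[m]=\{1,\dots,m\}$. For $K\subseteq\Sigma^m$, let $\overline K=\Sigma^m\setminus K$, and let $K(w)\in\{0,1\}$ indicate whether $w\in K$. Put $L_m=L\cap\Sigma^m$.

Let $\mathcal I_d$ be the family of subsets of $[m]$ that are unions of at most $d$ intervals, so that $|\mathcal I_d|\le(m+1)^{2d}$. The *boundary* of $I$ is
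$$\partial I=\{i\in[m-1]:\text{exactly one of } i,\ i+1 \text{ lies in } I\}.$$
For $I\in\mathcal I_d$ we have $|\partial I|\le 2d$.

### 2.1. Grammars

Fix $d\ge1$ and $r\ge2$. All polynomials below may depend on these two constants.

A *$(d,r)$-grammar* is a multiple context-free grammar (Seki et al., 1991) of the following form. Each nonterminal derives tuples with a fixed number of components, at most $d$, and the start symbol derives single words. A rule does one of two things:

- it derives a single letter; or
- it takes tuples derived from at most $r$ nonterminals and concatenates their components into a new tuple, using each component exactly once.

A CFG in Chomsky normal form is a $(1,2)$-grammar. Every multiple context-free language has a $(d,r)$-grammar for some $d$ and $r$.

Consider a node in a derivation tree of a word of length $m$. Each component of its tuple occupies an interval $(p,p']$ of positions, with $0\le p\le p'\le m$. The *type* of the node consists of its nonterminal and the list of these endpoints. The union of the intervals is its *constituent*. A grammar with $n$ nonterminals has at most $n(m+1)^{2d}$ types at length $m$.

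### 2.2. Factors of a Language

For words $x,y$ of length $m$ over any alphabet and $I\subseteq[m]$, the *crossing* $x\bowtie_I y$ agrees with $x$ on $I$ and with $y$ elsewhere.

A set $K\subseteq\Sigma^m$ defines a table with rows $\Sigma^I$ and columns $\Sigma^{[m]\setminus I}$. When $I$ is an interval, these are substrings and contexts. An *$I$-subfactor* of $K$ is a subset of $K$ that is a product of a set of rows and a set of columns. Equivalently, it is a subset of $K$ closed under $\bowtie_I$.

Let $\operatorname{cov}_I(K)$ be the least number of $I$-subfactors whose union is $K$. Restricting to maximal subfactors gives the same number.

**Lemma 1** *Suppose that an NFA with $s$ states accepts, among the words of length $m$, exactly those in $\overline K$. Then $\operatorname{cov}_I(\overline K)\le s^{2d}$ for all $I\in\mathcal I_d$.*

**Proof** Prescribe a state for each $i\in\partial I$. Consider the words with an accepting run that is in the prescribed state after position $i$, for every such $i$. Two such runs can be spliced at the boundary, so this set is closed under $\bowtie_I$. These sets cover $\overline K$. ■

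### 2.3. Two Grammars Do Not Suffice

Our first result explains why the two sides are described differently. It assumes pseudorandom functions computable in $\mathrm{NC}^1$. These exist under the decisional Diffie–Hellman assumption, and also under a factoring assumption (Naor and Reingold, 2004).

**Theorem 2** *If there are pseudorandom functions in $\mathrm{NC}^1$, then languages $L\subseteq\{0,1\}^*$ are not learnable in time polynomial in $m$ and the sizes of linear grammars for $L$ and its complement. This holds even for $\varepsilon=\delta=1/10$.*

**Proof** Let $F:\{0,1\}^\kappa\to\{0,1\}$ belong to the pseudorandom family. By Barrington (1989), it has a branching program of width five and length $p=\operatorname{poly}(\kappa)$. As in Pitt and Warmuth (1990), a deterministic automaton of polynomial size therefore outputs $F(x)$ on input $x^p$.

Put $m=2p\kappa$. Write a word of length $m$ as
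$$w=y_0\,y_2\cdots y_{2p-2}\;y_{2p-1}^{R}\cdots y_3^{R}\,y_1^{R},$$
where each block has length $\kappa$ and $R$ denotes reversal. Let $a(w)$ be the output of the automaton on the left half of $w$. For $1\le i<2p$, *check $i$* is the condition $y_{i-1}=y_i$. Define $L\subseteq\{0,1\}^m$ by
$$L(w)=\begin{cases} i \bmod 2 & \text{if $i$ is the largest index of a failing check},\\ F(y_0)&\text{if no check fails}.\end{cases}$$

For $e\in\{0,1\}$, we claim that $L(w)=e$ exactly when at least one of the following holds.

1. Some check $i$ of parity $e$ fails, and all checks of parity $1-e$ with index above $i$ hold.
2. All checks of parity $1-e$ hold, and $a(w)=e$.

If no check fails, then (1) is false and $a(w)=F(y_0)$, so the claim holds. If some check fails, either condition forces the last failing check to have parity $e$. Conversely, a last failing check of parity $e$ witnesses (1).

The odd checks equate pairs of positions with sum $m+1$, and the even checks equate pairs with sum $m+1+\kappa$. The pairs belonging to one parity are therefore nested. Any set of checks of one parity can be enforced by a linear grammar of size $O(m)$ that generates the word from the outside in.

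The conditions "check $i$ fails" and "$a(w)=e$" have NFA of polynomial size. Intersecting a linear grammar with an NFA gives a linear grammar of polynomial size. Taking unions gives such grammars for both labels. Words of other lengths are easily added to the complement.

Suppose that a polynomial learner exists. Given an oracle for $F$, we answer a membership query by inspecting the checks, and call $F$ only if they all hold. We generate an example by setting all blocks equal to a uniformly random $x$. Finally, we use the hypothesis to predict $F$ at a fresh random point. Both the learner and the hypothesis are stopped at their time bounds.

For a member of the family, the prediction is right with probability at least $0.81$. For a random function, it is right with probability at most $1/2+\operatorname{poly}(\kappa)2^{-\kappa}$. This contradicts pseudorandomness. ■

## 3. Tables of crossings

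We first isolate the properties of the target that the learner uses. Put $\lambda=r/(r+1)$. A set $I$ is *balanced* for $M\subseteq[m]$ if
$$|M\cap I|\le\max\{1,\lambda|M|\}\quad\text{and}\quad|M\setminus I|\le\max\{1,\lambda|M|\}.$$

**Definition 3** *Let $t,c$ be positive integers. A set $K\subseteq\Sigma^m$ is* $(t,c)$-splittable *if there are at most $t$ pairs $(I_\theta,R_\theta)$, with $I_\theta\in\mathcal I_d$ and $R_\theta$ an $I_\theta$-subfactor of $K$, such that:*

*(a) for every $w\in K$ and every $M\subseteq[m]$, some $\theta$ has $w\in R_\theta$ and $I_\theta$ balanced for $M$;*

*(b) $\operatorname{cov}_{I_\theta}(\overline K)\le c$ for every $\theta$.*

The learner knows neither the pairs nor the covers.

**Lemma 4** *Let $L$ have a $(d,r)$-grammar with at most $n$ nonterminals. Suppose that $\operatorname{cov}_I(\overline{L_m})\le c$ for each constituent $I$ occurring at length $m$. Then $L_m$ is $(n(m+1)^{2d},c)$-splittable.*

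**Proof** For each type $\theta$ that occurs, let $I_\theta$ be its constituent. Let $R_\theta$ consist of the words of $L_m$ having a derivation with a node of type $\theta$.

For $x,y\in R_\theta$, graft the subtree at such a node of $x$ onto the corresponding node of $y$. The result derives $x\bowtie_{I_\theta}y$ and again has a node of type $\theta$. Thus $R_\theta$ is an $I_\theta$-subfactor. Condition (b) holds by assumption.

For (a), fix a derivation of $w$. If $|M|\le1$, use the root. Otherwise, let the weight of a node be the number of elements of $M$ in its constituent. Starting at the root, move to a heaviest child as long as the current weight exceeds $\lambda|M|$. Leaves have weight at most $1<\lambda|M|$, so the descent stops.

The final node has weight at most $\lambda|M|$ and more than $\lambda|M|/r=(1-\lambda)|M|$. Its constituent is balanced for $M$. ■

For the rest of this section and the next, $K$ is $(t,c)$-splittable, and
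$$k=tc+1,\qquad \gamma=\frac1{4tk},\qquad q=\left\lfloor \frac{2m\ln(2|\Sigma|)}{\gamma^{2}}\right\rfloor+1 .$$

We need two published facts about a graph $G$. The theta function of its complement lies between the clique number and the chromatic number of $G$ (Lovász, 1979). This value can be approximated within $1/4$ in deterministic polynomial time (Grötschel et al., 1981).

Comparing the approximation with $c+1/2$ gives a deterministic polynomial-time procedure $\mathtt{Test}(G)\in\{0,1\}$. It returns $1$ if $G$ has a clique of size $c+1$, and $0$ if $G$ is $c$-colourable. We make no assumption about its answer on other graphs.

An *item* is a pair $(z,M)$ with $z\in\Sigma^m$ and $M\subseteq[m]$. Its *label* is $K(z)$. There are $(2|\Sigma|)^m$ items.

Given $I\in\mathcal I_d$ and a sequence $\mathbf z=((z_1,M_1),\dots,(z_k,M_k))$, define a graph $G_I(\mathbf z)$ on $[k]$. Distinct vertices $i,j$ are adjacent if $I$ is balanced for both $M_i$ and $M_j$, and
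$$z_i\bowtie_I z_j\in K\quad\text{and}\quad z_j\bowtie_I z_i\in K .$$
Put $\tau_I(\mathbf z)=\mathtt{Test}(G_I(\mathbf z))$. The sequence may contain repetitions.

**Lemma 5** *If all items of $\mathbf z$ are negative, then $\tau_{I_\theta}(\mathbf z)=0$ for every $\theta$. If all are positive, then $\tau_{I_\theta}(\mathbf z)=1$ for some $\theta$.*

**Proof** In the negative case, colour $i$ by a member of the cover in (b) that contains $z_i$. Crossings of words of the same colour lie in $\overline K$, so this is a proper $c$-colouring.

In the positive case, assign to each item an index $\theta$ supplied by (a). Since $k>tc$, some index is assigned at least $c+1$ times. The corresponding vertices form a clique in $G_{I_\theta}(\mathbf z)$. ■

Lemma 5 concerns sequences with a single label. We now turn it into a predictor for individual items.

**Definition 6** *A* probe *is either a constant in $\{0,1\}$, or a set $I\in\mathcal I_d$ together with a sequence of $k$ slots, all but one filled with items. A probe of the second kind is applied to an item by placing it in the empty slot and evaluating $\tau_I$.*

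*A* decoder *is a list of $q$ probes. It outputs their majority value, with ties resolved as $0$. The words occurring in its probes are its* landmarks*; there are at most $kq$ of them.*

For a distribution $\mu$ on items, the *correlation* $\operatorname{cor}_\mu(h)$ of a probe $h$ is the probability that it gives the right label minus the probability that it gives the wrong one.

**Lemma 7** *Given an explicit rational distribution $\mu$ on a set $Z$ of items, a probe with correlation at least $\gamma$ can be found with membership queries in expected time polynomial in $m,t,c,|\Sigma|$ and the size of $\mu$.*

**Proof** Query the labels in $Z$. Let $\beta$ be the mass of the positive items minus that of the negative items. If $|\beta|\ge\gamma$, a constant probe suffices. Otherwise both labels have positive mass; let $\mu_1$ and $\mu_0$ be the conditional distributions.

Draw $k$ items independently, the first $i$ from $\mu_1$ and the rest from $\mu_0$. Let $p_i(I)$ be the probability that $\tau_I$ returns $1$ on them. Lemma 5 gives $p_0(I_\theta)=0$ for all $\theta$, and $\sum_\theta p_k(I_\theta)\ge1$. Hence some $I\in\mathcal I_d$ satisfies
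$$p_k(I)-p_0(I)\ge 1/t .$$

For this $I$, form a random probe $h$. Choose its empty slot uniformly, fill the earlier slots from $\mu_1$, and fill the later slots from $\mu_0$. Put $\alpha_e=\Pr_{\mu_e}[h=1]$ for $e\in\{0,1\}$. Then
$$\mathbb E[\alpha_1-\alpha_0]=\frac1k\sum_{i=1}^k\bigl(p_i(I)-p_{i-1}(I)\bigr)\ge\frac1{tk}=4\gamma .$$
Moreover,
$$\operatorname{cor}_\mu(h)=(\alpha_1-\alpha_0)+\beta(\alpha_1+\alpha_0-1)\ge\alpha_1-\alpha_0-\gamma .$$
The expected correlation is therefore at least $3\gamma$. Since correlation never exceeds $1$, it is at least $\gamma$ with probability at least $2\gamma$.

In one trial, draw such a probe for every $I\in\mathcal I_d$ and compute its correlation exactly, querying the necessary crossings. Each trial takes expected polynomial time, and the expected number of trials is at most $1/(2\gamma)$. ■

**Lemma 8** *For every set $Z$ of items, a decoder that is correct on all of $Z$ can be found with membership queries in expected time polynomial in $m,t,c,|\Sigma|,|Z|$.*

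**Proof** If $Z$ is empty, use constant probes. Otherwise give each item weight $1$ and repeat the following $q$ times. Apply Lemma 7 to the normalized weights. Multiply the weight of each correctly labelled item by $1-\gamma$, and that of every other item by $1+\gamma$. All weights have polynomial bit length.

Each round multiplies the total weight by at most $1-\gamma^2$. An item on which at most half the probes are right ends with weight at least $(1-\gamma^2)^{q/2}$. Its existence would imply
$$|Z|\ge(1-\gamma^2)^{-q/2}\ge e^{\gamma^2q/2}>(2|\Sigma|)^m,$$
which exceeds the number of items. ■

The bound $kq$ on the number of landmarks does not depend on $Z$. This allows one small decoder to serve all subproblems at one level of the next construction.

## 4. Properties of hypotheses

With each decoder we store the labels of the crossings between its landmarks, for all $I\in\mathcal I_d$. To evaluate it on $(z,M)$, we then need only $M$ and the bits
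$$K(z\bowtie_I u),\qquad K(u\bowtie_I z), \tag{$*$}$$
where $u$ is a landmark and $I\in\mathcal I_d$ is **balanced for $M$**. For any other $I$, the inserted item is an isolated vertex.

We may thus regard the decoder as a polynomial-time function of $M$ and these bits. This function is defined even when the supplied bits are wrong. The hypothesis computes the bits $(*)$ by further decoders.

**Definition 9** *A* pattern *is a sequence $\pi\in(\{\square\}\cup\Sigma^m)^m$. Its $i$th entry specifies which word supplies position $i$. For $x\in\Sigma^m$, define $\pi(x)\in\Sigma^m$ by*
$$\pi(x)_i=\begin{cases}x_i&\text{if }\pi_i=\square,\\ u_i&\text{if }\pi_i=u\in\Sigma^m.\end{cases}$$
*The* blanks *and* seams *of $\pi$ are*
$$B(\pi)=\{i:\pi_i=\square\},\qquad S(\pi)=\{i\in[m-1]:\pi_i\ne\pi_{i+1}\}.$$

Write $\hat u$ for the pattern all of whose entries are $u$. Crossing patterns corresponds to crossing words:
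$$(\pi\bowtie_I\hat u)(x)=\pi(x)\bowtie_I u,\qquad(\hat u\bowtie_I\pi)(x)=u\bowtie_I\pi(x). \tag{1}$$

Put $\ell=2\lceil(r+1)\ln m\rceil$. A hypothesis is specified by decoders $D_0,\dots,D_{\ell-1}$. Let $U_j$ be the set of landmarks of $D_j$. We balance blanks and seams alternately, by setting
$$M_j(\pi)=\begin{cases}B(\pi)&\text{if $j$ is even},\\ S(\pi)&\text{if $j$ is odd}.\end{cases}$$
Define $P_0=\{\square^m\}$ and
$$P_{j+1}=\bigl\{\pi\bowtie_I\hat u,\ \hat u\bowtie_I\pi\ :\ \pi\in P_j,\ u\in U_j,\ I\in\mathcal I_d\text{ balanced for }M_j(\pi)\bigr\}. \tag{2}$$

The next lemma is the reason that the construction has polynomial size.

**Lemma 10** *Let $b=4d(r+1)$. For every choice of decoders, each pattern in $P_\ell$ has at most one blank. For every $j\le\ell$, each pattern in $P_j$ has at most $b$ seams, and*
$$|P_j|\le m^{b}(1+\ell kq)^{b+1}.$$

**Proof** The pattern $\hat u$ has no blanks and no seams. If $i\notin\partial I$, then positions $i$ and $i+1$ of a crossing come from the same pattern. Consequently,
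$$B(\pi\bowtie_I\hat u)=B(\pi)\cap I,\qquad S(\pi\bowtie_I\hat u)\subseteq(S(\pi)\cap I)\cup\partial I,$$
$$B(\hat u\bowtie_I\pi)=B(\pi)\setminus I,\qquad S(\hat u\bowtie_I\pi)\subseteq(S(\pi)\setminus I)\cup\partial I .$$

No step adds blanks, and a step from an even level leaves at most $\max\{1,\lambda|B(\pi)|\}$ of them. Since $\lambda\le e^{-1/(r+1)}$, at most $\max\{1,\lambda^{\ell/2}m\}=1$ blank remains at level $\ell$.

We show by induction that a pattern has at most $b-2d$ seams at even levels and at most $b$ at odd levels. Initially there are none. A step from an even level adds at most $2d$. A step from an odd level uses a set balanced for the seams, so it leaves at most
$$\lambda b+2d=4dr+2d=b-2d .$$

Finally, a pattern is determined by its seams and by its entry on each of the resulting intervals. There are at most $m^b$ possible seam sets and at most $b+1$ intervals. Every entry belongs to $\{\square\}\cup U_0\cup\dots\cup U_{\ell-1}$, which has at most $1+\ell kq$ elements. ■

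We can now describe the hypothesis $H$ on input $x$. It computes bits $v_j(\pi)$ for $\pi\in P_j$, in the order $j=\ell,\dots,0$.

- For $\pi\in P_\ell$, the word $\pi(x)$ depends on at most one letter of $x$. We store its label for each possible letter, and obtain $v_\ell(\pi)=K(\pi(x))$ by lookup.
- For $j<\ell$, the bit $v_j(\pi)$ is the output of $D_j$ on $M_j(\pi)$, with $v_{j+1}(\pi\bowtie_I\hat u)$ and $v_{j+1}(\hat u\bowtie_I\pi)$ supplied for the bits $(*)$.

The output is $H(x)=v_0(\square^m)$. By Lemma 10, this takes time polynomial in $m,t,c,|\Sigma|$. It uses no queries.

**Lemma 11** *Suppose that $D_j$ is correct on the item $(\pi(x),M_j(\pi))$ for every $j<\ell$ and $\pi\in P_j$. Then $H(x)=K(x)$.*

**Proof** We show that $v_j(\pi)=K(\pi(x))$ by downward induction on $j$. This holds at level $\ell$ by construction. If it holds at level $j+1$, equation (1) shows that $D_j$ receives the true bits $(*)$ for $z=\pi(x)$. By assumption, it returns $K(\pi(x))$. ■

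**Lemma 12** *For fixed $K,t,c$, the number of possible hypotheses is at most $e^{\Lambda}$, where $\Lambda=O(\ell qkm\log(2|\Sigma|))$.*

**Proof** There are at most $2+2^mk(2|\Sigma|)^{m(k-1)}$ probes. A hypothesis has $\ell q$ of them. They determine the sets $P_j$, and together with $K$ they determine every stored bit. ■

## 5. Inference algorithm

We describe the learner for a $(t,c)$-splittable set $K\subseteq\Sigma^m$ and a sample $X\subseteq\Sigma^m$.

**Initialization** Compute $k,\gamma,q,\ell$, and put $P_0=\{\square^m\}$.

**Loop** For $j=0,\dots,\ell-1$:

1. Form $Z_j=\{(\pi(x),M_j(\pi)):\pi\in P_j,\ x\in X\}$.
2. Use Lemma 8 to find a decoder $D_j$ that is correct on $Z_j$.
3. Form $P_{j+1}$ by (2).

**Output** Query the labels to be stored for the decoders and for $P_\ell$, and return $H$.

Training uses the membership oracle for all crossings. The construction of $D_j$ therefore does not depend on the later decoders.

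**Theorem 13** *Fix $d\ge1$ and $r\ge2$. There is an algorithm with input $\Sigma,m,n,c,\varepsilon,\delta$ that has the following property. Let $L$ be generated by a $(d,r)$-grammar with at most $n$ nonterminals, and suppose that*
$$\operatorname{cov}_I(\Sigma^{m'}\setminus L)\le c$$
*for every $1\le m'\le m$ and every constituent $I$ occurring at length $m'$. Under every distribution on $\Sigma^{\le m}$, the algorithm learns $L$ from labelled words and membership queries in time polynomial in*
$$|\Sigma|,\quad m,\quad n,\quad c,\quad 1/\varepsilon,\quad\log(1/\delta).$$

**Proof** By Lemma 4, each $L_{m'}$ is $(t,c)$-splittable for $t=n(m+1)^{2d}$. Given a sample, run the procedure above separately for each length, and settle the empty word by one query.

Lemma 11 shows that the resulting hypothesis agrees with the sample. Since $|Z_j|\le|P_j||X|$, Lemmas 8 and 10 give a known polynomial bound on the expected running time. Restart the computation whenever it exceeds twice that bound, allowing $\lceil\log_2(2/\delta)\rceil$ attempts. All attempts fail with probability at most $\delta/2$.

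By Lemma 12, the combined hypothesis belongs to a set of at most $e^{\Lambda'}$ functions, where $\Lambda'$ is polynomial in $|\Sigma|,m,n,c$. This set depends on $L$, but not on the sample. Take
$$N=\left\lceil\frac{\Lambda'+\ln(2/\delta)}{\varepsilon}\right\rceil$$
examples. The probability that some function in the set has error above $\varepsilon$ and agrees with all of them is at most $e^{\Lambda'-\varepsilon N}\le\delta/2$. ■

**Corollary 14** *Suppose that one of $L$ and $\Sigma^*\setminus L$ is generated by a CFG of size $g$, and that the other agrees on $\Sigma^{\le m}$ with the language of an NFA with $s$ states. Then $L$ is learnable in time polynomial in $|\Sigma|,m,g,s,1/\varepsilon,\log(1/\delta)$. The same holds for $(d,r)$-grammars with fixed $d$ and $r$.*

**Proof** Conversion to Chomsky normal form increases the size polynomially. Lemma 1 gives $c\le s^{2d}$, so Theorem 13 applies, if necessary with the labels exchanged. If the learner does not know which side has the grammar, it tries both with a time limit and keeps a hypothesis consistent with the sample. This at most doubles the set of hypotheses. ■

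For example, the copy language $\{ww:w\in\Sigma^*\}$ has a $(2,2)$-grammar. At each even length, an NFA of polynomial size accepts its complement by guessing a mismatched pair of positions. Appendix 7 gives a large class of context-free examples.

**Remark 15** *Condition (b) of Definition 3 is used only in Lemma 5, so other assumptions can replace it. Suppose that $L$ is context-free and that chains in its syntactic concept lattice (Clark, 2010a) have at most $c$ strict inclusions.*

*Consider a clique of $j$ negative items for an interval $I$. Each of their $j$ contexts rejects its own substring and accepts the other $j-1$. Imposing these contexts one at a time gives a chain of concepts with $j$ strict inclusions. Hence $j\le c$.*

*We may then replace $\mathtt{Test}$ by exhaustive search for a clique of size $c+1$, and the rest of the proof is unchanged. For each fixed $c$, these languages are learnable in time polynomial in the grammar size and the other parameters.*

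## 6. Discussions, Conclusions and Future Research

### 6.1. Comparison With Other Learners

The closest antecedent of the statement is Bshouty (1995). A DNF on $m$ variables becomes an NFA with $m+1$ states per term, so his class falls under Corollary 14. His algorithm also achieves exact identification.

Small covers of both the ones and the zeros of a table give a quasi-polynomial bound on its rank, by the protocol of Aho et al. (1983). The multiplicity-automaton learner of Beimel et al. (2000) can exploit such a bound. That route does not reach our targets: already for palindromes, the prefix–suffix table contains an identity matrix of exponential size.

Sakakibara (1990) learns general CFG from structural queries, which refer to the shapes of derivation trees. Clark (2010b) uses only strings, but requires the yields of each nonterminal to be syntactically congruent. The finite-context and finite-kernel methods (Clark, 2010a; Yoshinaka, 2011), and their extension by Kanazawa and Yoshinaka (2023), identify grammars in the limit. Their update times have exponents that grow with a bound on the descriptions of nonterminals.

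All these grammar learners return grammars, which ours does not. In exchange, Corollary 14 needs no structural data and places no condition on nonterminals.

### 6.2. Origins of the Techniques

Tardos (1988) used the theta function to separate graphs with large cliques from colourable graphs, in the setting of circuit complexity. The hybrid argument in Lemma 7 follows the passage from refutation to learning in Vadhan (2017) and Kothari and Livni (2018). Lemma 8 is standard boosting (Freund and Schapire, 1997), and the final counting argument is that of Blumer et al. (1987).

Balanced constituents go back to Lewis et al. (1965). Alternating between reducing size and reducing the number of gaps is familiar from parallel recognition of context-free languages; see Ruzzo (1980). Here that idea is applied to the seams between stored words, for a grammar that is unknown and may parse each crossing differently.

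### 6.3. Open Questions

The polynomial in Theorem 13 has large degree, and we have not tried to optimize it. Our proof does not give exact identification from adversarial counterexamples, because it relies on a fixed example distribution. We leave open whether exact identification is possible in polynomial time.

The grammars in Theorem 2 make essential use of nondeterminism. That theorem therefore does not settle whether deterministic context-free languages are learnable in the model used here.

## References

A. V. Aho, J. D. Ullman, and M. Yannakakis. On notions of information transfer in VLSI circuits. In *STOC*, 1983.

D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50, 1995.

D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38, 1989.

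A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

J. Björklund, H. Fernau, and A. Kasprzik. Polynomial inference of universal automata from membership and equivalence queries. Manuscript in the format of *JMLR: Workshop and Conference Proceedings*. Section and theorem numbers refer to this version.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

N. H. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123, 1995.

A. Clark. Learning context-free grammars with the syntactic concept lattice. In *ICGI*, 2010a.

A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *ICGI*, 2010b.

A. Clark and R. Eyraud. Polynomial identification in the limit of substitutable context-free languages. *Journal of Machine Learning Research*, 8, 2007.

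Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

M. Kanazawa and R. Yoshinaka. Extending distributional learning from positive data and membership queries. In *ICGI*, PMLR 217, 2023.

P. K. Kothari and R. Livni. Improper learning by refuting. In *ITCS*, 2018.

P. M. Lewis, R. E. Stearns, and J. Hartmanis. Memory bounds for recognition of context-free and context-sensitive languages. In *Symposium on Switching Circuit Theory and Logical Design*, 1965.

L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51, 2004.

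L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41, 1990.

W. L. Ruzzo. Tree-size bounded alternation. *Journal of Computer and System Sciences*, 21, 1980.

Y. Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76, 1990.

H. Seki, T. Matsumura, M. Fujii, and T. Kasami. On multiple context-free grammars. *Theoretical Computer Science*, 88, 1991.

É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8, 1988.

S. Vadhan. On learning vs. refutation. In *COLT*, 2017.

R. Yoshinaka. Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In *DLT*, 2011.

## 7. Appendix: Examples and closure properties

Let $\mathcal C$ consist of the context-free languages $L$ for which $\operatorname{cov}_I(\overline{L_m})$ is bounded by a polynomial in $m$, uniformly over intervals $I$. Theorem 13 learns each member of $\mathcal C$ in time polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$.

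**Proposition 16** *The class $\mathcal C$ contains the regular languages, the Dyck languages, the palindromes and all substitutable context-free languages. It is closed under union, intersection with regular languages and inverse homomorphism.*

**Proof** For the first three families we apply Lemma 1. Regular languages have complement automata of constant size. A nonpalindrome of length $m$ is recognized by guessing a mismatched pair of positions.

A word lies outside a Dyck language exactly when its depth becomes negative, its final depth is nonzero, or some opening bracket has a partner of the wrong kind. An NFA can guess such a bracket and locate its partner with a counter bounded by $m$.

A language is *substitutable* if any two nonempty strings that share an accepting context have the same accepting contexts (Clark and Eyraud, 2007). For a nonempty interval $I$, two rows of its table that share a one are therefore equal. Number the distinct nonzero rows $1,\dots,N$, where $N\le|\Sigma|^m$. Give each nonzero column the number shared by the rows in which it has a one. Give zero rows the number $0$ and zero columns the number $N+1$.

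An entry is zero exactly when its row and column have different numbers. Choosing a binary digit in which they differ, and its value in the row, covers the zeros by $2\lceil\log_2(N+2)\rceil$ subfactors. For an empty interval, one subfactor suffices.

The three operations preserve context-freeness, so it remains to bound the covers. The complement of a union is covered by the pairwise intersections of the members of the two covers. The complement of an intersection is covered by the two covers together.

Finally, let $\varphi$ be a homomorphism that maps letters to words of length at most $a$. An interval $I$ divides a word $x$ of length $m$ into three parts. Fix the lengths of their three images, in one of at most $(am+1)^3$ ways. This fixes the length of $\varphi(x)$ and the interval $J$ occupied by the middle image.

For each $J$-subfactor $R$ in a cover of the complement of $L$ at that length, consider the words $x$ that have the chosen image lengths and satisfy $\varphi(x)\in R$. They form a set closed under $\bowtie_I$. These polynomially many sets cover the complement of $\varphi^{-1}(L)$ at length $m$. ■
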